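\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\cT{\mathcal{T}}
\newcommand\cR{\mathcal{R}}
\newcommand\bA{\mathbf{A}}
\newcommand\veps{\varepsilon}
\newcommand\dtv{d_{\mathrm{TV}}}
\newcommand\tp{^{\top}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Sym}{Sym}

\title{A four moment theorem in total variation for large auto-covariance
matrices in the ultra-dimensional regime}
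\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(y_t)$ be a $p$-dimensional series that depends linearly on independent
innovations, and let $X_T(s)=\sum_{t=1}^Ty_{t+s}y_t\tp/T$. We assume that
$p\le T^{1-\epsilon}$, that the innovations have bounded moments of all orders
and satisfy a Doeblin condition, and that the eigenvalues of the space-time
covariance of the sample are bounded away from zero and infinity. First, we
show that the joint law of finitely many matrices $X_T(s)$ depends on the
innovations only through their first four moments, up to an error that vanishes
in total variation. This holds when the third moments are zero, and also when
the series is an absolutely summable filter of the innovations; without such a
condition it is false. Second, for i.i.d.\ white noise and positive lags, we
find the limiting distance when fewer moments agree. The absolute value of the
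skewness becomes visible at $T\asymp p^2$, and the kurtosis at
$T\asymp p^{3/2}$. Both results come from a cumulant expansion that applies to
bounded test functions.
\end{abstract}

\section{Introduction}

Let $y_1,y_2,\dots$ be centred random vectors in $\R^p$. For an integer
$s\ge0$, their lag-$s$ sample auto-covariance matrix is
\begin{equation}\label{acv}
 X_T(s)=\frac1T\sum_{t=1}^{T}y_{t+s}y_t\tp .
\end{equation}
A large part of second-order time series analysis consists of functions of these
matrices. For example, \citet{LY} and \citet{LWY} use their singular values to
estimate the number of factors in the model
\begin{equation}\label{factor}
 y_t=\Lambda f_t+e_t ,
\end{equation}
where $f_t$ has small dimension and $e_t$ is a noise. The law of the data is
rarely known, so one needs to know which of its features affect the law of such
a statistic.

Random matrix theory has answered this question one statistic at a time. For
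white noise and $p/T\to c>0$, the limiting singular value distribution of
$X_T(s)$ was found by \citet{LPY} and \citet{WY16}, and the second paper also
treats the largest singular value. Limiting spectra for linear processes are
given by \citet{LAP} and \citet{BB}. \citet{WY15} turned to the
\emph{ultra-dimensional regime} $p/T\to0$. For white noise and $s\geq1$, they
obtained the quarter law for the singular values of $\sqrt{T/p}\,X_T(s)$ and
the limit $2$ for the largest one. None of these limits depends on the law of
the entries.

We show that, when
\begin{equation}\label{regime}
 p\le T^{1-\epsilon}\qquad\text{for some fixed }\epsilon>0,
\end{equation}
universality holds for all statistics at once. The model for our statement is
the four moment theorem of \citet{TV}, which concerns smooth functions of
finitely many eigenvalues of a Wigner matrix. Here the whole matrices are
compared in the total variation distance $\dtv$.

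The closest earlier work concerns the lag $s=0$. A normalised Wishart matrix is
close in total variation to a GOE matrix if and only if $T\gg p^3$
\citep{JL,BDER}, and the critical window was computed by \citet{RR}.
\citet{BG} proved such an approximation for the off-diagonal part when the
entries are i.i.d.\ log-concave and $T\gg p^3\log^2T$. For Gaussian data,
\citet{CW} approximate the Wishart density below $p^3$, and \citet{BBH} treat
subsets of the entries. Invariance principles in total variation for a fixed
number of polynomials are due to \citet{NP15} and \citet{BC}. Our setting
differs in two ways. The number of polynomials is of order $p^2$, which can be
almost $T^2$, and the two laws being compared need not be close to a Gaussian
law or have explicit densities.

A short count shows why four moments should be enough. Take white noise. The
$k$-th cumulant tensor of $\sqrt T X_T(s)$ is a sum over connected graphs with
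$k$ edges, in which a vertex of degree $d\ge2$ carries the $d$-th cumulant of
the noise. A graph with $v$ vertices has squared norm at most of order
\[
 p^{v}\,T^{2-k}.
\]
Cycles ($v=k$) may be very large, but they do not depend on the law of the
noise. Graphs with $v=k-1$ involve only the third and fourth moments. All the
others are of order at most $(p/T)^{k-2}$. The main difficulty is to pass from
cumulants to total variation. A direct Lindeberg replacement does not do it,
since it makes $pT$ errors, each of order $(p/T)^{5/2}$.

The results of the paper are as follows. In both, the innovations are
independent, have bounded moments of all orders and satisfy a Doeblin
condition. In Section~\ref{four} we prove the four moment theorem under
\eqref{regime} for linear data whose space-time covariance has eigenvalues
bounded away from $0$ and $\infty$. If the third moments vanish, the linear
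dependence is otherwise arbitrary. If they do not, we ask for an absolutely
summable filter, which may vary in time. The number of lags may grow at a
suitable polynomial rate. In Section~\ref{exact} we compute the limiting
distance between two i.i.d.\ white noise models at positive lags when only two
or three moments agree. The integration by parts is justified in
Appendix~\ref{appA}, and Appendix~\ref{appB} contains two counterexamples.
Condition \eqref{regime} is stronger than $p/T\to0$, and we do not settle the
range between the two.

\section{Universality in total variation by the cumulant method}\label{four}

Throughout, $T\to\infty$ and all other data may depend on $T$. Let
$\cS\subset\{0,\dots,T\}$ be a set of $L\ge1$ lags and $n=T+\max\cS$. We write
$|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for
the operator norm, and $\|U\|_q=(\E|U|^q)^{1/q}$. The observations are
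\begin{equation}\label{model}
 y_t=\sum_\mu x_\mu\,a_\mu(t),\qquad 1\le t\le n,
\end{equation}
with finitely or countably many real innovations $x_\mu$ and deterministic
$a_\mu(t)\in\R^p$. Let $a_\mu$ be the $p\times n$ matrix with columns
$a_\mu(t)$, and let $\bA$ be the matrix whose columns are the vectorised
$a_\mu$. The covariance matrix of the whole sample is $\Sigma=\bA\bA\tp$.

We call a family of laws \emph{admissible} if they have mean $0$ and variance
$1$, their moments of each order are uniformly bounded, and for some fixed
$c_0\in(0,1)$ each of them dominates $c_0$ times the Lebesgue measure on an
interval of length $c_0$. The last requirement is the Doeblin condition. For a
single law it holds as soon as there is a density that is positive and
continuous at one point. Some regularity is needed, since a discrete law is at
distance $1$ from every continuous law.

\begin{theorem}\label{main}
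Let $X_T(s)$ and $X_T'(s)$ be defined by \eqref{acv} and \eqref{model}, with
the same coefficients and with innovations $(x_\mu)$ and $(x_\mu')$. Suppose
that the following conditions hold.
\begin{itemize}
\item[(a)] Each family consists of independent variables with admissible laws,
and $\E x_\mu^k=\E (x_\mu')^k$ for $k=3,4$ and all $\mu$.
\item[(b)] $cI\preceq\Sigma\preceq CI$ for constants $c,C>0$.
\item[(c)] One of the following holds.
\begin{itemize}
\item[(c1)] $\E x_\mu^3=0$ for all $\mu$. In this case put $\varrho=L^3p/T$.
\item[(c2)] The innovations are the coordinates of vectors $\veps_t\in\R^p$,
$t\in\mathbb Z$, and $y_t=\sum_{j\in\mathbb Z}A_{t,j}\veps_{t-j}$ with
$\|A_{t,j}\|\le\beta_j$ and $\sum_j\beta_j\le C$. In this case put
$\varrho=Lp/T$.
\end{itemize}
\item[(d)] $\varrho\le T^{-\epsilon}$ for a fixed $\epsilon>0$.
\end{itemize}
Then, for every $\delta>0$,
\begin{equation}\label{mainbound}
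 \dtv\Big(\big(X_T(s)\big)_{s\in\cS},\big(X'_T(s)\big)_{s\in\cS}\Big)
 \le C_\delta\,T^{\delta}\sqrt{\varrho}.
\end{equation}
In particular the distance tends to $0$.
\end{theorem}

\begin{remark}
Suppose that $\E x_\mu^3=0$ and $\E x_\mu^4=3$, and that (b), (c) and (d) hold.
Then every measurable function of the matrices has asymptotically the same law
as for the Gaussian series with covariance $\Sigma$. This covers all
eigenvalues and eigenvectors jointly, at every scale. For white noise, the
Gaussian law is invariant under orthogonal conjugation. Hence the matrix of all
left singular vectors of $X_T(s)$, taken with random signs, is Haar distributed
up to $o(1)$ in total variation.
\end{remark}

\begin{remark}
For a stationary series, (b) holds when the eigenvalues of the spectral density
matrix are bounded away from $0$ and $\infty$. In the factor model
\eqref{factor}, it is enough that the stacked series $(f_t,e_t)$ satisfies the
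assumptions. The auto-covariance matrices of $y_t$ are functions of those of
the stacked series, so no condition on $\Lambda$ is needed.
\end{remark}

\begin{remark}
Theorem~\ref{window} shows that the third and fourth moments both matter.
Appendix~\ref{appB} shows that the conclusion can fail when $p/T\to c>0$, and
that it can fail under \eqref{regime} when (c) is dropped.
\end{remark}

The analytic part of the proof applies to general quadratic maps. Let
$q_{\mu\lambda}=q_{\lambda\mu}\in\R^D$ for $1\le\mu,\lambda\le N$, and
\[
 Y=Y(x)=\sum_{\mu,\lambda}q_{\mu\lambda}(x_\mu x_\lambda-\delta_{\mu\lambda}).
\]
Let $Q_\alpha$ be the $N\times N$ matrix formed by the $\alpha$-th coordinates
of the $q_{\mu\lambda}$, and $Q_u=\sum_\alpha u_\alpha Q_\alpha$. With
$\nu=T^{-\epsilon}$, we assume
\begin{equation}\label{Q}
 D\le T^C,\qquad c|u|\le|Q_u|\le C|u|\quad(u\in\R^D),\qquad
 \Big\|\sum_\alpha Q_\alpha^2\Big\|\le C\nu .
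\end{equation}
No bound on $N$ is assumed, and no constant below depends on $N$.

Let $(x_\mu)$ and $(x'_\mu)$ be two admissible families of independent
variables. For $\tau\in[0,1]$, let $\E_\tau$ be the expectation under which the
coordinates are independent and the $\mu$-th has the law
$(1-\tau)\mathcal L(x_\mu)+\tau\mathcal L(x'_\mu)$. These laws are again
admissible. Let $P_\tau$ be the corresponding law of $Y$, and let
$\kappa_k=\kappa_k(\tau)\in(\R^D)^{\otimes k}$ be its $k$-th cumulant tensor. A
dot denotes $d/d\tau$.

\begin{theorem}\label{quad}
Under \eqref{Q} there is a fixed integer $k_0$ such that, for every $\delta>0$,
\[
 \dtv(P_0,P_1)\le C_\delta T^\delta
 \Big(\sup_\tau\sum_{k=2}^{k_0-1}|\dot\kappa_k(\tau)|+T^{-1}\Big).
\]
\end{theorem}

A \emph{test function} is a smooth $f$ on $\R^D$ such that $|f|\le C$ and
$|\nabla^kf(y)|\le C_k(T+|y|)^{C_k}$ for all $k$. Our estimates are uniform over
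test functions with given constants. The two theorems rest on the following
assertions.
\begin{itemize}
\item[(I)] Under \eqref{Q}, for every large enough fixed $k_0$, uniformly in
$\tau$ and in test functions $f$,
\begin{equation}\label{master}
 \frac{d}{d\tau}\E_\tau f(Y)=\sum_{k=2}^{k_0-1}\frac1{k!}
 \ip{\dot\kappa_k}{\E_\tau\nabla^kf(Y)}+O(T^{-1}).
\end{equation}
\item[(II)] In the setting of Theorem~\ref{main},
$|\dot\kappa_k|\le C_k\sqrt\varrho$ for every fixed $k\ge2$.
\end{itemize}
In Subsection~\ref{prelim} we write the auto-covariance matrices as a map that
satisfies \eqref{Q}. In Subsection~\ref{secI} we prove (I) and deduce
Theorem~\ref{quad}. Together with (II), which is proved in
Subsection~\ref{secII}, this gives Theorem~\ref{main}.

\subsection{Preliminary steps and graph notation}\label{prelim}

We may assume in Theorem~\ref{main} that there are finitely many innovations.
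Indeed, for fixed $T$, keeping only the first $N$ of them preserves the
assumptions for large $N$, with $c/2$ in place of $c$. Our bounds do not depend
on $N$, and $\dtv$ is lower semicontinuous under weak convergence.

Let $Y$ collect the entries of $\sqrt T(X_T(s)-\E X_T(s))$, indexed by
$\alpha=(s,i,j)$ with $i\le j$ when $s=0$. The centring is the same in the two
models, and $D\le Lp^2\le T^2$. Let $S_s$ be the $n\times n$ matrix with ones at
the positions $(t+s,t)$, $1\le t\le T$, and zeros elsewhere. Then
$Q_\alpha=\bA\tp Q^0_\alpha\bA$, where $Q^0_\alpha$ is the symmetric part of
$T^{-1/2}e_ie_j\tp\otimes S_s$. The matrices $Q^0_\alpha$ have disjoint
supports, and $|Q^0_\alpha|^2\in\{1/2,1\}$. Each has at most two nonzero entries
in a row, of size at most $T^{-1/2}$, and together they have at most $2Lp$
nonzero entries in a column. Hence $\|\sum(Q^0_\alpha)^2\|\le4Lp/T$. Since
\[
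 |Q_u|^2=\tr(Q^0_u\Sigma Q^0_u\Sigma),\qquad
 \Big\|\sum Q_\alpha^2\Big\|\le\|\Sigma\|^2\Big\|\sum(Q_\alpha^0)^2\Big\|,
\]
condition \eqref{Q} holds.

We return to a general map satisfying \eqref{Q}, with any admissible
innovations. We write $U\prec a$ if $\|U\|_q\le C_{q,\delta}T^\delta a$ for all
$q\ge1$ and $\delta>0$, and we use the same symbol for deterministic $U$. The
expectation over $x_\mu$ alone is denoted by $\E_\mu$.

On polynomials of bounded degree in one admissible variable, all $L^q$ norms
are uniformly equivalent to the norm of the coefficients. This has three
consequences for polynomials $A$ and $G_\lambda$ of degree at most $d$ in $x$,
with values in any Euclidean space:
\begin{gather}
 \|A\|_q\le C_{q,d}\|A\|_2,\qquad
 \sum_\mu\|\partial_\mu A\|_2^2\le C_d\|A\|_2^2,\label{hyper}\\
 \Big\|\sum_\lambda G_\lambda\Big\|_2^2\le d\sum_\lambda\|G_\lambda\|_2^2
 \quad\text{if $\E_\lambda G_\lambda=0$ for all $\lambda$}.\label{hoeff}
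\end{gather}
The first is hypercontractivity \citep[Section 3]{MOO}, extended to vectors by
Minkowski's inequality. The other two follow from the Hoeffding decomposition,
each term of which involves at most $d$ variables.

Put
\[
 K_\mu=\sum_{\lambda\ne\mu}q_{\mu\lambda}x_\lambda,\qquad h_\mu=q_{\mu\mu},
 \qquad \nu_\mu=\sum_\lambda|q_{\mu\lambda}|^2 .
\]
By \eqref{Q}, $\nu_\mu\le C\nu$ and $\sum\nu_\mu\le CD$. Let $K$ and $h$ be the
$D\times N$ matrices with columns $K_\mu$ and $h_\mu$. Then
$K=\sum x_\lambda M_\lambda$, where $M_\lambda$ has columns
$q_{\mu\lambda}\mathbf 1_{\mu\neq\lambda}$. If $Q^\circ_\alpha$ is $Q_\alpha$
with its diagonal removed, \eqref{Q} gives
\begin{equation}\label{M}
 \|h\|\le C,\qquad \sum_\lambda M_\lambda M_\lambda\tp\preceq CI,\qquad
 \sum_\lambda M_\lambda\tp M_\lambda=\sum_\alpha(Q^\circ_\alpha)^2\preceq C\nu I.
\end{equation}
Let $x^{(\mu)}$ be obtained from $x$ by replacing $x_\mu$ with an independent
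admissible variable $\tilde x_\mu$, and set
\begin{equation}\label{Delta}
 \Delta_\mu=Y(x^{(\mu)})-Y(x)
 =2(\tilde x_\mu-x_\mu)K_\mu+(\tilde x_\mu^2-x_\mu^2)h_\mu .
\end{equation}
Then $\|\Delta_\mu\|_q\le C_q\sqrt{\nu_\mu}$. The next lemma is proved in
Appendix~\ref{appA}.

\begin{lemma}\label{ibp}
Under \eqref{Q} the following hold.
\begin{itemize}
\item[(i)] $\|K\|\prec1$.
\item[(ii)] Let $k$ be fixed, let $f$ be a test function, and let $A$ be a
polynomial of bounded degree with values in $(\R^D)^{\otimes k}$. Then
\[
 |\E\ip{A}{\nabla^kf(Y)}|\prec\|A\|_2 .
\]
The same holds with $Y+\theta\Delta_\mu$ in place of $Y$, uniformly in $\mu$
and $\theta\in[0,1]$, and $A$ may then depend on $\tilde x_\mu$ too.
\item[(iii)] If $Z$ is an independent standard Gaussian vector in $\R^D$ and
$\eta>0$, then $\dtv(Y+\eta Z,Y)\prec\eta\sqrt D+T^{-1}$.
\end{itemize}
\end{lemma}

Finally we describe the cumulants of the auto-covariance matrices. Take $k\ge2$
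directed edges numbered $1,\dots,k$, and glue their $2k$ ends into vertices so
that the resulting multigraph $F$ is connected and all degrees $d(z)$ are at
least $2$. Loops are allowed. Let $v$ be the number of vertices, and let
$l^+,l^-$ be the ends of the edge $l$. Write $c_d(\mu)$ for the $d$-th cumulant
of $x_\mu$. The formula of \citet{LS} for cumulants of products states that
$\kappa_k=\sum_Ft_F$, where
\begin{equation}\label{tF}
 t_F=T^{-k/2}\sum_{(\mu_z)}\ \prod_zc_{d(z)}(\mu_z)\
 \bigotimes_{l=1}^k\big(a_{\mu_{l^+}}S_s\,a_{\mu_{l^-}}\tp\big)_{s\in\cS}.
\end{equation}
The sum runs over all assignments of an index $\mu_z$ to each vertex $z$. For
upper bounds we may keep all the entries at lag $0$. We shall often use
\begin{equation}\label{excess}
 2(k-v)=\sum_z(d(z)-2).
\end{equation}

\subsection{Proof of Assertion (I)}\label{secI}

We iterate a covariance identity, in the spirit of \citet{Bar} and
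\citet{NP10}. The identity is obtained by resampling one coordinate, as in
\citet{Cha}. The point is to show that the iterates become polynomially small.

Fix the laws of the innovations. For a tensor-valued polynomial $A$, let
\[
 B_\mu=\E[A\mid x_1,\dots,x_\mu]-\E[A\mid x_1,\dots,x_{\mu-1}].
\]
Then $A-\E A=\sum B_\mu$, $\E_\mu B_\mu=0$, $\deg B_\mu\le\deg A$ and
$\sum\|B_\mu\|_2^2\le\|A\|_2^2$. Let $\tilde x_\mu$ have the law of $x_\mu$, and
let $\tilde\E$ integrate over it. For $r\ge1$ define the linear operator
\[
 \cT_rA=\frac1{r!}\sum_\mu\tilde\E\big[B_\mu(x^{(\mu)})\otimes
 \Delta_\mu^{\otimes r}\big].
\]
Put $A_0=A$ and $A_m=\sum_{r=1}^m\cT_rA_{m-r}$.

\begin{lemma}\label{decay}
If $\deg A\le d$, then for fixed $d$ and $m$ we have $\deg A_m\le d+2m$ and
$\|A_m\|_2\prec\nu^{(m-d)/12}\|A\|_2$.
\end{lemma}

\begin{proof}
The operator $\cT_r$ raises the degree by at most $2r$. Expand the last factor
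$\Delta_\mu$ by \eqref{Delta}. This writes $\cT_rA$ as
$\sum_\mu(V_\mu\otimes K_\mu+V'_\mu\otimes h_\mu)$, where, by \eqref{hyper},
\[
 \|V_\mu\|_q+\|V'_\mu\|_q\le C_q\nu^{(r-1)/2}\|B_\mu\|_2 .
\]
We have $|\sum V_\mu\otimes K_\mu|\le\|K\|(\sum|V_\mu|^2)^{1/2}$, and similarly
for $h$. Lemma~\ref{ibp}(i) therefore gives
\begin{equation}\label{Tr}
 \|\cT_rA\|_2\prec\nu^{(r-1)/2}\|A\|_2 .
\end{equation}

For $r=1$ this bound has no gain, and we split the operator. Since
$\E_\mu B_\mu=0$, we have $V_\mu=2\E_\mu[x_\mu B_\mu]$ and
$V'_\mu=\E_\mu[x_\mu^2B_\mu]$. Both have degree at most $d-1$, because $B_\mu$
is a sum of terms $(x_\mu^j-\E x_\mu^j)C_j$ with $j\ge1$, where $C_j$ is free of
$x_\mu$ and has degree at most $d-j$. Write
\[
 \sum_\mu V_\mu\otimes K_\mu=\sum_\lambda x_\lambda R_\lambda,\qquad
 R_\lambda=\sum_{\mu\ne\lambda}V_\mu\otimes q_{\mu\lambda}.
\]
By \eqref{M}, $\sum|R_\lambda|^2\le C\nu\sum|V_\mu|^2$. Define
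\[
 \cT'A=\sum_\lambda(1-\E_\lambda)(x_\lambda R_\lambda),\qquad
 \cT''A=\sum_\lambda\E_\lambda(x_\lambda R_\lambda)
 +\sum_\mu V'_\mu\otimes h_\mu ,
\]
so that $\cT_1=\cT'+\cT''$. By \eqref{hyper} and \eqref{hoeff},
$\|\cT'A\|_2\le C\sqrt\nu\|A\|_2$, and $\cT'$ does not raise the degree. The
operator $\cT''$ lowers the degree by at least one, and
$\|\cT''A\|_2\prec\|A\|_2$ by \eqref{Tr}.

Give the order $r$ to $\cT_r$ and the order $1$ to $\cT'$ and $\cT''$. Then
$A_m$ is a sum of boundedly many words of total order $m$ in
$\cT'',\cT',\cT_2,\cT_3,\dots$, applied to $A$. Let $m'$ be the total order of
the letters other than $\cT''$ in a word. Each such letter of order $r$ gains a
factor $\nu^{r/4}$, so the word gains $\nu^{m'/4}$. The result has degree at
most $d+2m'-(m-m')$. It therefore vanishes unless $m'\ge(m-d)/3$.
\end{proof}

\begin{lemma}\label{expand}
Let $A$ have degree at most $d$ and values in $(\R^D)^{\otimes j}$, and let
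$k_0>j$ be fixed. There are deterministic tensors $\gamma_k$ such that, for
every smooth $f$ with derivatives of polynomial growth,
\begin{equation}\label{exp}
 \E\ip{A}{\nabla^jf(Y)}=\sum_{k=j}^{k_0-1}\ip{\gamma_k}{\E\nabla^kf(Y)}+\cR(f).
\end{equation}
The remainder vanishes on polynomials of degree less than $k_0$. For test
functions,
\[
 |\cR(f)|\prec\sqrt D\,\nu^{(k_0-j-d-1)/12}\|A\|_2 .
\]
\end{lemma}

\begin{proof}
The vector $x^{(\mu)}$ has the law of $x$, and $\tilde\E B_\mu(x^{(\mu)})=0$.
Hence, for any tensor-valued function $H$ of polynomial growth,
\[
 \E\ip{A-\E A}{H(Y)}=\sum_\mu\E\ip{B_\mu(x^{(\mu)})}{H(Y+\Delta_\mu)-H(Y)} .
\]
For $0\le m<k_0-j$, apply this to $A_m$ and $H=\nabla^{j+m}f$. Taylor's formula
of order $r_m=k_0-j-m$ gives
\[
 \E\ip{A_m}{\nabla^{j+m}f}=\ip{\E A_m}{\E\nabla^{j+m}f}
 +\sum_{r=1}^{r_m-1}\E\ip{\cT_rA_m}{\nabla^{j+m+r}f}+\cR_m ,
\]
where the derivatives are taken at $Y$. With $B_\mu$ now formed from $A_m$,
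\[
 \cR_m=\sum_\mu\int_0^1\frac{(1-\theta)^{r_m-1}}{(r_m-1)!}\,
 \E\ip{B_\mu(x^{(\mu)})\otimes\Delta_\mu^{\otimes r_m}}
 {\nabla^{k_0}f(Y+\theta\Delta_\mu)}\,d\theta .
\]
Sum over $m$. By the definition of $A_m$, the middle sums cancel all left-hand
sides with $m\ge1$. This is \eqref{exp} with $\gamma_{j+m}=\E A_m$ and
$\cR=\sum\cR_m$. For a test function, Lemma~\ref{ibp}(ii) gives
\[
 |\cR_m|\prec\sum_\mu\|B_\mu\|_2\,\nu_\mu^{r_m/2}
 \le C\sqrt D\,\nu^{(r_m-1)/2}\|A_m\|_2 ,
\]
and Lemma~\ref{decay} completes the proof.
\end{proof}

We never need to compute the tensors $\gamma_k$ from the recursion. Let
$\Psi(z)=\sum_k\ip{\kappa_k}{z^{\otimes k}}/k!$ be the cumulant generating
function of $Y$, viewed as a formal series. Suppose that a linear functional
$\ell(f)$ has an expansion like the right side of \eqref{exp}. Apply it to the
homogeneous parts of $y\mapsto e^{\ip zy}$ of degree less than $k_0$. We get
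\begin{equation}\label{ident}
 \sum_{k<k_0}\ip{\gamma_k}{z^{\otimes k}}
 =e^{-\Psi(z)}\,\ell\big(e^{\ip z\cdot}\big)
 \quad\text{up to terms of degree at least }k_0 .
\end{equation}
This determines the symmetric part of each $\gamma_k$, which is all that
matters.

\begin{proof}[Proof of Assertion (I)]
Let $\tilde\E_0$ and $\tilde\E_1$ integrate $\tilde x_\mu$ with the laws of
$x_\mu$ and $x'_\mu$. Then
\[
 \frac d{d\tau}\E_\tau f(Y)=\sum_\mu\E_\tau(\tilde\E_1-\tilde\E_0)f(Y+\Delta_\mu)
 =\sum_{r=2}^{k_0-1}\E_\tau\ip{G_r}{\nabla^rf(Y)}+\cR'(f),
\]
where $G_r=\sum_\mu(\tilde\E_1-\tilde\E_0)\Delta_\mu^{\otimes r}/r!$. The term
$r=1$ is absent because two moments agree. The Taylor remainder $\cR'$ involves
only $\nabla^{k_0}f$, and Lemma~\ref{ibp}(ii) gives
$|\cR'(f)|\prec\sum\nu_\mu^{k_0/2}\le CD\nu^{k_0/2-1}$. Moreover
$\deg G_r\le2r$ and $\|G_r\|_2\le CD\nu^{r/2-1}$. Apply Lemma~\ref{expand} to
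each $G_r$. The total remainder is $\prec D^{3/2}\nu^{k_0/12-2}$, which is
$O(T^{-1})$ for large $k_0$. For $\ell(f)=\frac d{d\tau}\E_\tau f(Y)$, the
right side of \eqref{ident} is $\dot\Psi(z)$. The coefficients are therefore
$\dot\kappa_k/k!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{quad}]
For a Borel set $B$, let $f(y)=P(y+\eta Z\in B)$ with $\eta=1/(T\sqrt D)$. This
is a test function, uniformly in $B$. By Lemma~\ref{ibp}(iii),
$|\E_\tau f(Y)-P_\tau(B)|\prec T^{-1}$. Bound each term of \eqref{master} by
Lemma~\ref{ibp}(ii) with the constant polynomial $A=\dot\kappa_k$, and
integrate over $\tau$.
\end{proof}

\subsection{Proof of Assertion (II)}\label{secII}

Under (a), the cumulants $c_d(\mu)$ with $d\le4$ do not depend on $\tau$. The
others are bounded, and so are their derivatives. Hence $\dot\kappa_k$ is a sum
of boundedly many tensors of the form \eqref{tF}, with bounded vertex weights,
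over graphs that have a vertex of degree at least $5$. By \eqref{excess} these
graphs satisfy $k-v\ge2$, and in particular $k\ge3$. We keep the notation $t_F$
for such a tensor.

\medskip
\noindent\textbf{Case 1: summable filters.}
Assume (c2). A vertex $z$ now carries a coordinate $i_z$ and an innovation time.
An edge $l$ carries a lag $s_l$ and a time $t_l\le T$. Each of the $2k$ edge
ends carries an offset $j$, the difference between its observation time and the
innovation time of its vertex.

Fix all the offsets. The lags on a spanning tree of $F$ determine the remaining
lags, so at most $L^{v-1}$ vectors $(s_l)$ occur. Given the lags, $t_1$
determines all the times, which leaves at most $T$ choices. Given the times, the
sum over $(i_z)$ is the image of
\[
 \bigotimes_z\ \sum_{i=1}^p\omega_z(i)\,e_i^{\otimes d(z)},\qquad
 |\omega_z(i)|\le C,
\]
under a tensor product of $2k$ matrices $A_{t,j}$. Its norm is at most
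$Cp^{v/2}\prod\beta_j$. Summing over the offsets, we obtain for every $F$
\begin{equation}\label{count}
 |t_F|^2\le C\,T^{2-k}L^{v-1}p^v .
\end{equation}
For $v\le k-2$ this is at most $C(Lp/T)^{k-2}\le C\varrho$.

\medskip
\noindent\textbf{Case 2: vanishing third moments.}
Assume (c1). There is no decay in time, and we use the following bound. It is a
variant of the bounds for graph sums of \citet{MS}, with one factor $p$ for each
vertex instead of each edge.

\begin{lemma}\label{graph}
Let $(w_a)$ be a finite family in $\R^m$ with $|w_a|\le C$ and
$\sum_aw_aw_a\tp\preceq CpI$. Let $F$ be a fixed connected multigraph with $v$
vertices, all of degree at least $2$, of which $o$ have odd degree. Put
$r=\max(2,o+1)$. If $\|H_l\|\le1$ and $|\omega_z(a)|\le C$, then
\[
 \Big|\sum_{(a_z)}\prod_z\omega_z(a_z)\prod_l
 \ip{w_{a_{l^+}}}{H_lw_{a_{l^-}}}\Big|\le C'p^vm^{r/2}.
\]
\end{lemma}

\begin{proof}
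We build $F$ from one vertex, of odd degree if $o>0$. At each step take an
unused edge with an end in the part already built. If it is not a bridge of $F$,
follow a cycle through it until the first return to the built part, and add this
path, which we call an ear. If it is a bridge, the far side consists of new
vertices. The sum of their degrees is odd, so one of them has odd degree. Add a
simple path that crosses the bridge and ends at such a vertex, and call it a
pendant path. There are at most $r-2$ pendant paths.

Now remove the paths in reverse order, summing over their new vertices. We
claim that, after a scalar factor is extracted, the weight of a vertex from
which $j$ edge ends have been removed is bounded by $C|w_a|^j$. We use
\[
 \Big\|\sum_a\omega(a)w_aw_a\tp\Big\|\le Cp\max|\omega|,\qquad
 \sum_a|w_a|^2\le Cpm .
\]

An ear with $i\ge0$ inner vertices leaves a kernel $\ip{w_a}{Hw_b}$ between its
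ends, with $\|H\|\le(Cp)^i$. By Grothendieck's inequality in its dual form
\citep[see][]{Pis}, a matrix of inner products of vectors of norm at most one
is a universal constant times a convex combination of matrices
$(\sigma_a\sigma'_b)$ with $\sigma_a,\sigma'_b=\pm1$. So the kernel may be
replaced by $(Cp)^i$ times a weight bounded by $|w_a|$ at one end and a weight
bounded by $|w_b|$ at the other. The two ends may coincide.

Consider a pendant path with $i\ge1$ new vertices. Its last vertex has degree at
least $2$ in $F$, so it has already lost an edge end, and its weight satisfies
$|\omega(a)|\le C|w_a|$. Therefore
\[
 \Big|\sum_a\omega(a)w_a\Big|\le C\sqrt p\,\Big(\sum_a\omega(a)^2\Big)^{1/2}
 \le Cp\sqrt m .
\]
The path thus leaves the factor $(Cp)^i\sqrt m$ and a weight bounded by $|w_a|$
at its root.

In the end only the first vertex remains, with a weight bounded by $C|w_a|^2$.
It contributes $Cpm$. The product of all factors is at most
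$C'p^vm^{1+(r-2)/2}$.
\end{proof}

Index a family by the pairs $(\mu,\mu')$, and put
$w_{\mu\mu'}=a_\mu\tp a_{\mu'}\in\R^{n\times n}$, so that $m=n^2\le4T^2$. By
(b), $|w_{\mu\mu'}|\le C$ and $\sum_\mu a_\mu\tp a_\mu\preceq CpI_n$. Hence, for
every $n\times n$ matrix $M$,
\[
 \sum_{\mu,\mu'}\ip{w_{\mu\mu'}}{M}^2=\sum_{\mu,\mu'}\ip{a_\mu M}{a_{\mu'}}^2
 \le C\sum_\mu|a_\mu M|^2\le Cp|M|^2 .
\]
Furthermore,
\[
 \ip{a_\mu S_sa_\lambda\tp}{a_{\mu'}S_sa_{\lambda'}\tp}
 =\ip{S_s\tp w_{\mu\mu'}S_s}{w_{\lambda\lambda'}} .
\]
So $T^k|t_F|^2$ is a sum of $L^k$ graph sums of the type in Lemma~\ref{graph},
one for each choice of lags, and
\[
 |t_F|^2\le C\,L^kp^vT^{r-k}.
\]
By (c1), we need only consider graphs without vertices of degree $3$. If $o=0$,
then $r=2\le k-v$ and $k\ge3$. If $o\ge2$, every odd degree is at least $5$, so
\eqref{excess} gives $k-v\ge3o/2\ge r$, and also $k\ge5o/2$. In both cases
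$1\le v\le k-r$ and $k\le3(k-r)$. It follows that
$|t_F|^2\le C(L^3p/T)^{k-r}\le C\varrho$. This proves (II), and with it
Theorem~\ref{main}.

\section{The limiting distance when fewer moments agree}\label{exact}

In this section the data are white noise, as in \citet{WY15}. We determine
exactly when the third and fourth moments can be detected from the
auto-covariance matrices.

\begin{theorem}\label{window}
Let $\xi$ and $\xi'$ have fixed admissible laws, with third and fourth moments
$m_3,m_4$ and $m_3',m_4'$. Let $X_T(s)$ and $X'_T(s)$ be formed from arrays
$(y_{it})$ of i.i.d.\ copies of $\xi$ and of $\xi'$. Suppose that $0\notin\cS$,
$\max\cS=o(T)$ and $Lp\le T^{1-\epsilon}$. Put
\[
 \sigma^2=\big(m_3^2-(m_3')^2\big)^2\,\frac{Lp^2}{6T}
 +(m_4-m_4')^2\,\frac{L^2p^3}{2T^2}.
\]
Then
\[
 \dtv\Big(\big(X_T(s)\big)_{s\in\cS},\big(X'_T(s)\big)_{s\in\cS}\Big)
 =\erf\big(\sigma/\sqrt8\big)+o(1).
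\]
If $\sigma$ stays bounded, the two laws are mutually contiguous.
\end{theorem}

\begin{remark}
For one positive lag and under \eqref{regime} there are three phases. If
$T\gg p^2$, all admissible laws give the same matrix. If $p^{3/2}\ll T\ll p^2$,
two laws give the same matrix if and only if their values of $|m_3|$ agree. If
$T\ll p^{3/2}$, they do so if and only if both $|m_3|$ and $m_4$ agree. An error
function also describes the transition from Wishart to GOE \citep{RR}.
\end{remark}

For a tensor $t$ of order $k\ge2$, split its $k$ indices into two nonempty
groups and view it as a matrix, called a flattening. Let $\|t\|_\flat$ be the
largest operator norm of a flattening. The theorem follows from the next
proposition.

\begin{proposition}\label{lan}
Assume \eqref{Q}. Suppose that, uniformly in $\tau$, $\kappa_2=I$ and
\begin{equation}\label{flat}
 \|\kappa_k\|_\flat+\|\dot\kappa_k\|_\flat\le C_k\sqrt\nu\qquad(k\ge3).
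\end{equation}
Put $\Xi_k=\kappa_k(1)-\kappa_k(0)$ and
$\sigma_*^2=|\Xi_3|^2/6+|\Xi_4|^2/24$.
\begin{itemize}
\item[(i)] If $\sigma_*\to\infty$, then $\dtv(P_0,P_1)\to1$.
\item[(ii)] If $|\dot\kappa_3|+|\dot\kappa_4|\le C$ and
$|\dot\kappa_k|\le C_k\sqrt\nu$ for $k\ge5$, uniformly in $\tau$, then
$\dtv(P_0,P_1)=\erf(\sigma_*/\sqrt8)+o(1)$, and $P_0$ and $P_1$ are mutually
contiguous.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{window}]
Put $\varrho=Lp/T\le\nu$. Since the lags are positive, $\kappa_2=I$. An entry of
$t_F$ is the product of the weight $\prod_zc_{d(z)}$, the factor $T^{-k/2}$, and
the number of placements of $F$ with the given edge labels. Here a placement
maps the vertices to sites $(i,t)$, in such a way that an edge with label
$(s,i,j)$ joins $(i,t+s)$ to $(j,t)$ for some $t\le T$. Graphs with loops have no
placements.

We first check \eqref{flat}. Split the edges into nonempty sets $E_1$ and $E_2$.
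Let $b_i$ be the number of components of the graph with all the vertices and
the edges $E_i$. If the labels on $E_i$ are prescribed, there are at most
$T(Lp)^{b_i-1}$ placements. To see this, place one edge of $E_i$, and then follow
a spanning tree with only $b_i-1$ edges outside $E_i$. By the Cauchy--Schwarz
inequality on the set of placements, the squared norm of the flattening is at
most
\[
 C\,T^{2-k}(Lp)^{b_1+b_2-2}.
\]
Each vertex links one $E_1$-component to one $E_2$-component, and these $v$ links
connect all the components. Thus $b_1+b_2\le v+1$. If $v=k$, then $F$ is a cycle
and $b_1+b_2=k$. So $b_1+b_2\le k$ in all cases, and
$\|t_F\|_\flat^2\le C\varrho^{k-2}$. The same bound holds for $\dot t_F$, which
proves \eqref{flat}.

Cycles do not contribute to $\dot\kappa_k$. So \eqref{count} gives
\begin{equation}\label{noncycle}
 |\dot\kappa_k|^2\le C_k\,p\varrho^{k-2}.
\end{equation}
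By passing to subsequences we may assume that $\sigma$ is bounded or tends to
infinity. Replacing $\xi'$ by $-\xi'$ does not change $X'_T(s)$, so we may also
assume $m_3m_3'\ge0$. If $m_3=m_3'$ and $m_4=m_4'$, Theorem~\ref{main} applies.
Two cases remain.

\medskip
\noindent\textbf{Case 1: $m_3\neq m_3'$.}
For $k=3$, the only graph without loops that is not a cycle is the triple edge.
Hence
\[
 \Xi_3=\big((m_3')^2-m_3^2\big)T^{-1/2}\sum_\alpha e_\alpha^{\otimes3},\qquad
 |\Xi_3|^2=\big(m_3^2-(m'_3)^2\big)^2p\varrho .
\]
If $\sigma\to\infty$, then $p\varrho\to\infty$, and Proposition~\ref{lan}(i)
applies. Otherwise $p\varrho$ is bounded. By \eqref{noncycle}, $|\dot\kappa_3|$
is then bounded and $|\dot\kappa_k|^2\le C_k\varrho$ for $k\ge4$. So
Proposition~\ref{lan}(ii) applies, with $\sigma_*^2=\sigma^2+o(1)$.

\medskip
\noindent\textbf{Case 2: $m_3=m_3'$ and $m_4\ne m_4'$.}
Now $\dot\kappa_3=0$. For $k=4$, the graphs with $v\le2$ have norm $O(\varrho)$
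by \eqref{count}. The only other graphs whose weight depends on $\tau$ consist
of two double edges with a common vertex, and their weight is the fourth
cumulant of the noise. They contribute to the entries whose four labels form
two equal pairs $\alpha,\alpha,\beta,\beta$, where $\alpha$ and $\beta$ share a
coordinate index.

Suppose that the coordinate pairs of $\alpha$ and $\beta$ are $\{i,j\}$ and
$\{i,j'\}$, with $i,j,j'$ distinct. Since $\max\cS=o(T)$, the contribution to
the entry of $\Xi_4$ is $(1+o(1))(m_4'-m_4)/T$. There are
$3(2L)^2p(p-1)(p-2)$ such entries. The remaining ones number $O(L^2p^2)$ and
have size $O(1/T)$. Therefore
\[
 |\Xi_4|=\big(\sqrt{12}+o(1)\big)|m_4-m_4'|\sqrt p\,\varrho+O(\varrho),
\]
that is, $\sigma_*=(1+o(1))\sigma+o(1)$. If $\sigma\to\infty$, we use
Proposition~\ref{lan}(i). Otherwise $p\varrho^2$ is bounded, and
\eqref{noncycle} gives the hypotheses of Proposition~\ref{lan}(ii).
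\end{proof}

It remains to prove the proposition. Define the Wick polynomials of $P_\tau$ by
the formal identity
\[
 e^{\ip wy-\Psi_\tau(w)}=\sum_j\frac1{j!}\ip{W_j^\tau(y)}{w^{\otimes j}},
\]
with $W_j^\tau(y)$ a symmetric tensor. They satisfy $\E_\tau W^\tau_j(Y)=0$ for
$j\ge1$. If $\Xi_k^{\tau,\tau'}=\kappa_k(\tau)-\kappa_k(\tau')$, then
\begin{equation}\label{change}
 W_3^\tau=W_3^{\tau'}-\Xi_3^{\tau,\tau'},\qquad
 W_4^\tau=W_4^{\tau'}-4\Sym\big(\Xi_3^{\tau,\tau'}\otimes y\big)
 -\Xi_4^{\tau,\tau'} .
\end{equation}

\begin{lemma}\label{wick}
Assume \eqref{Q}, $\kappa_2=I$ and \eqref{flat}. Let $u$ be a symmetric tensor
of order $j\le4$. Then $\E_\tau\ip u{W_j^\tau(Y)}^2\le C|u|^2$, and for test
functions $f$,
\[
 \big|\E_\tau\big[\ip u{W^\tau_j(Y)}f(Y)\big]-\ip u{\E_\tau\nabla^jf(Y)}\big|
 \prec\sqrt\nu\,|u| .
\]
\end{lemma}

\begin{proof}
Consider the formal series
\[
 \mathcal G(w,z)=e^{\Psi(w+z)-\Psi(w)-\Psi(z)}
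 =\exp\Big(\ip wz+\sum_{\substack{a,b\ge1\\a+b\ge3}}
 \frac{\ip{\kappa_{a+b}}{w^{\otimes a}\otimes z^{\otimes b}}}{a!\,b!}\Big).
\]
Its coefficient of bidegree $(j,k)$ is a linear map from symmetric tensors of
order $j$ to symmetric tensors of order $k$. It is a finite combination of
tensor products of identity maps and flattenings of cumulants of order at least
$3$. By \eqref{flat}, it differs from the corresponding coefficient of
$e^{\ip wz}$ by $O(\sqrt\nu)$ in operator norm.

The series $\mathcal G$ is the generating function of the moments
$\E[W_j\otimes W_k]$, which gives the first claim. For the second, apply
Lemma~\ref{expand} to the scalar polynomial $A=\ip u{W_j(Y)}$, with $k_0$ so
large that the remainder is $O(\sqrt\nu|u|)$. By \eqref{ident},
$\sum_k\ip{\gamma_k}{z^{\otimes k}}$ agrees with
$\ip u{\nabla_w^j\mathcal G(0,z)}$ below degree $k_0$. Hence
$|\Sym\gamma_k-u\mathbf 1_{k=j}|\le C\sqrt\nu|u|$, and Lemma~\ref{ibp}(ii)
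bounds the resulting errors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lan}]
(i) Choose $k\in\{3,4\}$ with the larger $|\Xi_k|$, and put
$U=\ip{\Xi_k}{W_k^0(Y)}/|\Xi_k|$. Under $P_0$, $U$ is bounded in $L^2$. Under
$P_1$, \eqref{change} shows that $U-|\Xi_k|$ is bounded in $L^2$. Indeed, when
$k=4$ the term linear in $Y$ has $L^2$ norm at most
$4\|\Xi_4\|_\flat|\Xi_3|/|\Xi_4|=o(1)$. Chebyshev's inequality separates the two
laws.

(ii) Define
\[
 \phi_\tau(y)=\sum_{k=3,4}\frac{\ip{\dot\kappa_k(\tau)}{W_k^\tau(y)}}{k!},
 \qquad \Phi_\tau=\int_0^\tau\phi_{\tau'}\,d\tau' .
\]
We show that $\Phi_1$ is an approximate log-likelihood ratio. In
\eqref{master}, the terms with $k\ge5$ are $o(1)$ by Lemma~\ref{ibp}(ii).
Lemma~\ref{wick} then gives, uniformly in $\tau$ and in test functions,
\begin{equation}\label{ode}
 \frac d{d\tau}\E_\tau f(Y)=\E_\tau[\phi_\tau(Y)f(Y)]+o(1).
\end{equation}

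Fix $M\ge1$ and a smooth function $\vartheta$ with values in $[0,1]$, equal to
$1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put
$\psi=\vartheta(M^{-2}\int_0^1\phi_\tau^2\,d\tau)$. By \eqref{change} and
Lemma~\ref{wick}, $\E_i\phi_\tau^2\le C$ for $i=0,1$. Hence
$P_i(\psi\ne1)\le C/M^2$. On the support of $\psi$ we have
$|\Phi_1-\Phi_\tau|\le2M$. So $f\psi e^{\Phi_1-\Phi_\tau}$ is a test function
whenever $f$ is one. By \eqref{ode}, the derivative in $\tau$ of
$\E_\tau[f\psi e^{\Phi_1-\Phi_\tau}]$ is $o(1)$. Thus
\begin{equation}\label{lr}
 \E_1[f\psi]=\E_0[f\psi e^{\Phi_1}]+o(1).
\end{equation}

This extends uniformly to $f=\mathbf 1_B$ for Borel sets $B$. To see it, apply
\eqref{lr} to $f(y)=P(y+\eta Z\in B)$, where $\eta=T^{-R}$ and $R$ is large and
fixed. For $G=\psi$ and $G=\psi e^{\Phi_1}$, the gradient of $G$ is polynomially
bounded. Using this and then Lemma~\ref{ibp}(iii), we get
\[
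 \E_i[f(Y)G(Y)]=\E_i[(\mathbf 1_BG)(Y+\eta Z)]+o(1)
 =\E_i[(\mathbf 1_BG)(Y)]+o(1).
\]
Since $|\Phi_1|\le2M$ on the support of $\psi$ and $M$ is arbitrary, mutual
contiguity follows. Taking the supremum of $P_0(B)-P_1(B)$ over $B$, and then
letting $M\to\infty$, we also obtain
\begin{equation}\label{tvphi}
 \dtv(P_0,P_1)=\E_0\big(1-e^{\Phi_1}\big)_++o(1).
\end{equation}

It remains to find the law of $\Phi_1$ under $P_0$. Put
$U=\sum_{k=3,4}\ip{\Xi_k}{W_k^0(y)}/k!$. By \eqref{change},
\[
 \Phi_1=U-\frac{\sigma_*^2}2
 -\frac16\int_0^1\ip{\dot\kappa_4}{\Xi_3^{\tau,0}\otimes y}\,d\tau .
\]
The last term has $L^2$ norm $O(\sqrt\nu)$ by \eqref{flat}. For real $\theta$ in
a bounded set, Lemma~\ref{wick} gives
\[
 \E_0\big[Ue^{\mathrm i\theta U}\big]
 =\sum_{k=3,4}\frac1{k!}\ip{\Xi_k}{\E_0\nabla^ke^{\mathrm i\theta U}}+o(1).
\]
Expand the derivatives by the chain rule. Each $\nabla^jU$ is a combination of
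partial contractions of the $\Xi_k$ with $W^0_{k-j}$. It is therefore bounded in
every $L^q$, by Lemma~\ref{wick} and \eqref{hyper}. A term with two or more
factors $\nabla^jU$ is at most $C\|\Xi_k\|_\flat$ times the product of their
norms, and so is negligible. The terms with a single factor add up to
\[
 \mathrm i\theta e^{\mathrm i\theta U}
 \Big(\sigma_*^2+\tfrac16\ip{\Xi_4}{\Xi_3\otimes Y}\Big),
\]
and the second summand is again negligible. So the characteristic function
$\varphi$ of $U$ satisfies
$\varphi'(\theta)=-\sigma_*^2\theta\varphi(\theta)+o(1)$, locally uniformly.
Hence $\Phi_1$ is asymptotically normal with mean $-\sigma_*^2/2$ and variance
$\sigma_*^2$. For such a normal variable, the expectation in \eqref{tvphi}
equals $\erf(\sigma_*/\sqrt8)$.
\end{proof}

\appendix

\section{Justification of the integration by parts in Lemma~\ref{ibp}}
\label{appA}

We integrate by parts in the smooth component given by the Doeblin condition,
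following \citet{NP15} and \citet{BC}. Our task is to avoid any loss of a power
of $D$. Write
\[
 x_\mu=\chi_\mu U_\mu(g_\mu)+(1-\chi_\mu)\zeta_\mu ,
\]
where all the variables on the right are independent. Here $\chi_\mu$ is
Bernoulli with parameter $c_0^2/2$, $g_\mu$ is standard Gaussian, and $U_\mu$ is
the affine image of the normal distribution function that makes $U_\mu(g_\mu)$
uniform on the Doeblin interval. The $\zeta_\mu$ have uniformly bounded moments.
Put $b_\mu=\partial x_\mu/\partial g_\mu$. This variable and all its derivatives
in $g_\mu$ are uniformly bounded. The Jacobian matrix $J$ of $Y$ with respect
to $g$ has columns $2b_\mu(K_\mu+x_\mu h_\mu)$. Let $\Gamma=JJ\tp$. In this
appendix $\E_\mu$ integrates over $(\chi_\mu,g_\mu,\zeta_\mu)$.

\subsection{Non-degeneracy}

Let $\eta_\mu$ be independent centred variables with uniformly bounded moments.
Let $H_\mu$ be deterministic matrices with at most $D$ rows or at most $D$
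columns. Then
\begin{equation}\label{ros}
 \Big\|\sum\eta_\mu H_\mu\Big\|\prec
 \Big\|\sum H_\mu H_\mu\tp\Big\|^{1/2}+\Big\|\sum H_\mu\tp H_\mu\Big\|^{1/2}.
\end{equation}
Indeed, by the noncommutative Rosenthal inequality \citep{JX}, for $q\ge2$ the
$q$-th moment of the Schatten $q$-norm of the sum is at most
\[
 C_q\Big(\tr\big(\textstyle\sum H_\mu H_\mu\tp\big)^{q/2}
 +\tr\big(\sum H_\mu\tp H_\mu\big)^{q/2}+\sum\tr(H_\mu H_\mu\tp)^{q/2}\Big).
\]
Each of the three terms is at most $D$ times the $q$-th power of the right side
of \eqref{ros}, and $q$ is arbitrary.

From \eqref{ros} and \eqref{M} we get $\|K\|\prec1$, which is
Lemma~\ref{ibp}(i). We also have $\max_\mu|K_\mu|\prec\sqrt\nu$, because
$\sum_\mu\E|K_\mu|^q\le C_qD\nu^{q/2-1}$ for all $q\geq2$. Next we show that
\begin{equation}\label{KK}
 \|KK\tp-\E KK\tp\|\prec\sqrt\nu .
\end{equation}
The part $\sum(x_\lambda^2-1)M_\lambda M_\lambda\tp$ is bounded by \eqref{ros},
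since $\|M_\lambda\|^2\le C\nu$. The part with $\lambda\ne\lambda'$ is four
times the average, over a uniformly random set $I$, of
\[
 \sum_{\lambda\in I,\,\lambda'\notin I}x_\lambda x_{\lambda'}
 M_\lambda M_{\lambda'}\tp .
\]
Apply \eqref{ros} to the two groups of variables in turn, as in \citet{HP}. This
bounds the norm by the four flattenings of the array
$(Q^\circ_\alpha Q^\circ_\beta)_{\lambda\lambda'}$ that separate $\alpha$ from
$\beta$. The two with $\lambda$ and $\lambda'$ on the same side are
$O(\sqrt\nu)$, since $\sum_\alpha|Q^\circ_\alpha Q^\circ_u|^2\le C\nu|u|^2$. The
other two are the bilinear forms
\[
 \sum_{\alpha,\beta}\ip{Q^\circ_\alpha u_\alpha}{Q^\circ_\beta u'_\beta}
 \quad\text{and}\quad
 \sum_{\alpha,\beta}\ip{Q^\circ_\alpha u'_\beta}{Q^\circ_\beta u_\alpha},
 \qquad u_\alpha,u'_\beta\in\R^N .
\]
Both are at most $C\nu|u||u'|$, by \eqref{M} and the Cauchy--Schwarz inequality.
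This proves \eqref{KK}.

Let $J_\mu$ be the $\mu$-th column of $J$, and put
$\bar\Gamma=\sum_\mu\E_\mu[J_\mu J_\mu\tp]$. For real $u$ and $u'$ we have
$\E[b_\mu^2(u+u'x_\mu)^2]\ge c(u^2+(u')^2)$. Therefore
$\bar\Gamma\succeq c(KK\tp+hh\tp)$. Moreover
$u\tp(\E KK\tp+hh\tp)u=|Q_u|^2\ge c|u|^2$.

The difference $\Gamma-\bar\Gamma$ is a sum of four terms
$\sum_\mu\eta_\mu P_\mu(P'_\mu)\tp$, where $P,P'\in\{K,h\}$ and $\eta_\mu$ is a
centred function of $(\chi_\mu,g_\mu,\zeta_\mu)$ with bounded moments. To
decouple such a term, give the indices independent uniform labels
$\ell_\mu\in\{1,2,3,4\}$. Multiply $\eta_\mu$ by $4\cdot\mathbf 1\{\ell_\mu=1\}$.
Multiply each $x_\lambda$ in $P$ by $2\cdot\mathbf 1\{\ell_\lambda\in\{2,3\}\}$,
and each $x_\lambda$ in $P'$ by $2\cdot\mathbf 1\{\ell_\lambda\in\{3,4\}\}$.
Since $K_\mu$ does not contain $x_\mu$, averaging over the labels returns the
original term. Given the labels, the new $\eta_\mu$ are independent of the new
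$P$ and $P'$, and these satisfy the same bounds as before. By \eqref{ros}, the
norm of the term is
\[
 \prec\|P\|\max_\mu|P'_\mu|+\|P'\|\max_\mu|P_\mu|\prec\sqrt\nu .
\]
Together with \eqref{KK} and Markov's inequality, this gives a constant $c_1>0$
such that
\begin{equation}\label{nondeg}
 P\big(\lambda_{\min}(\Gamma)<c_1\big)\le C_RT^{-R}\qquad\text{for every }R .
\end{equation}

\subsection{Integration by parts}

For a matrix function $H(g)$, let $\|H\|_{(r)}$ be the operator norm of the map
\[
 u\mapsto\big(\partial_{\mu_1}\cdots\partial_{\mu_r}H\,u\big)_{\mu_1,\dots,\mu_r},
\]
with derivatives taken in $g$. Leibniz's rule gives
$\|HH'\|_{(r)}\le\sum_j\binom rj\|H\|_{(j)}\|H'\|_{(r-j)}$.

Now $J=2(\sum_\lambda x_\lambda\tilde M_\lambda)\operatorname{diag}(b_\mu)$,
where $\tilde M_\lambda$ has columns $q_{\mu\lambda}$. By \eqref{Q}, both
$\sum\tilde M_\lambda\tilde M_\lambda\tp$ and
$\sum\tilde M_\lambda\tp\tilde M_\lambda$ are bounded. The two factors of $J$
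have no mixed derivatives, so for $r\ge1$ their norms $\|\cdot\|_{(r)}$, and
those of their transposes, are at most $C_r$. For $r=0$ we use \eqref{ros}.
Hence
\[
 \|J\|_{(r)}+\|J\tp\|_{(r)}+\|\Gamma\|_{(r)}\prec1\qquad(r\ge0).
\]
Differentiating $\Gamma\Gamma^{-1}=I$ shows by induction that
$\|\Gamma^{-1}\|_{(r)}\mathbf 1_\Omega\prec1$, where
$\Omega=\{\lambda_{\min}(\Gamma)\ge c_1/4\}$.

Call a tensor-valued function $B$ \emph{of size $a$} if it is smooth in $g$, is
supported in $\Omega$, and satisfies $|\nabla_g^rB|\prec a$ for every $r\ge0$.
Let $\delta_g$ be the Gaussian divergence, the adjoint of $\nabla_g$. For a
tensor-valued function $H$ on $\R^D$ we have
$\nabla_g[H(Y)]=J\tp\nabla H(Y)$. Therefore
\begin{equation}\label{oneibp}
 \E\ip B{\nabla H(Y)}=\E\ip{\delta_g(J\tp\Gamma^{-1}B)}{H(Y)},
\end{equation}
where the matrices act on the index of $B$ that is paired with $\nabla$. If $B$
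has size $a$, so does $J\tp\Gamma^{-1}B$, by the bounds above. By Meyer's
inequalities, $\delta_g$ is bounded from the Gaussian Sobolev space
$\mathbb D^{r+1,q}$ to $\mathbb D^{r,q}$ for Hilbert-valued functions, with
constants that do not depend on the dimensions
\citep[Proposition 1.5.7]{Nua}. We apply this conditionally on $(\chi,\zeta)$
and conclude that $\delta_g(J\tp\Gamma^{-1}B)$ has size $a$. Iterating
\eqref{oneibp}, we obtain
\begin{equation}\label{kibp}
 |\E\ip B{\nabla^kf(Y)}|\prec a\sup|f|
\end{equation}
for every bounded smooth $f$ with derivatives of polynomial growth. The
constants do not depend on $f$.

Choose a smooth function of a symmetric matrix, with values in $[0,1]$, that
equals $1$ when $\lambda_{\min}\ge c_1/2$ and $0$ when
$\lambda_{\min}\le c_1/4$. It can be obtained by mollifying an indicator at the
scale $c/D$ in each entry, so that its $r$-th derivative is at most
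$C_rD^{C_r}$. Let $\Theta$ be its value at $\Gamma$. The derivatives of $\Theta$
vanish outside the event in \eqref{nondeg}, so $\Theta$ has size $1$. By
\eqref{hyper} and the chain rule, $\Theta A$ has size $\|A\|_2$. For a test
function $f$, \eqref{nondeg} also gives
$\|(1-\Theta)\nabla^kf(Y)\|_2\le C$. Together with \eqref{kibp}, this proves the
first claim of Lemma~\ref{ibp}(ii).

For $Y+\theta\Delta_\mu$, keep $x_\mu$ and $\tilde x_\mu$ fixed and
differentiate only in the $g_\lambda$ with $\lambda\ne\mu$. The Jacobian matrix
loses its $\mu$-th column, and its $\lambda$-th column changes by
$2\theta b_\lambda(\tilde x_\mu-x_\mu)q_{\lambda\mu}$. Both changes have norm
$\prec\sqrt\nu$. So \eqref{nondeg} and the bounds on the derivatives remain
valid, and the same proof applies.

\subsection{Smoothing}

For $u\in\R^D$, apply \eqref{kibp} with $k=1$ and $B=\Theta u$ to the functions
$f(\cdot+\theta u)$, and integrate over $\theta\in[0,1]$. This gives
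\[
 \big|\E\,\Theta\big(f(Y+u)-f(Y)\big)\big|\prec|u|\sup|f| .
\]
Removing $\Theta$ costs at most $CT^{-1}\sup|f|$, by \eqref{nondeg}. Hence
$\dtv(Y+u,Y)\prec|u|+T^{-1}$, uniformly in $u$. Averaging over $u=\eta Z$ proves
Lemma~\ref{ibp}(iii).

\section{Justification of conditions (c) and (d) in Theorem~\ref{main}}
\label{appB}

Both examples have $\cS=\{0\}$, and $Y_{ij}$ denotes an entry of
$\sqrt T(X_T(0)-\E X_T(0))$. Admissible laws with four equal moments and
different fifth or sixth moments are obtained by perturbing a uniform density
with a small multiple of a Legendre polynomial.

\subsection{The proportional regime}

Let the $y_{it}$ be i.i.d., let $p/T\to c>0$, and let the two laws have four
equal moments and sixth moments $m_6\ne m_6'$. The $Y_{ii}$ are i.i.d.\ with
bounded moments, and $\E Y_{ii}^3=T^{-1/2}(m_6-3m_4+2)$. By Lyapunov's theorem,
$p^{-1/2}\sum_iY_{ii}^3$ is asymptotically normal in both models. The limiting
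variances are both $15(m_4-1)^3$, and the limiting means differ by
$\sqrt c\,(m_6-m_6')$. So the total variation distance does not tend to zero.

\subsection{Skewed innovations without a summable filter}

Let $y_{it}=\veps_{it}+T^{-1/2}\eta_i$. The $\veps_{it}$ are i.i.d.\ with third
moment $m_3\ne0$, and have the same law in the two models. The $\eta_i$ are
i.i.d.\ and independent of them. Their laws in the two models have four equal
moments and different fifth cumulants $c_5(\eta)$. The eigenvalues of $\Sigma$
are $1$ and $2$. Take $p=2p_1$ and $T=\lfloor p^{11/10}\rfloor$, so that (a),
(b) and \eqref{regime} hold.

Put $z_t=p_1^{-1/2}\sum_{j>p_1}Y_{jj}y_{jt}$ and $\theta=T^{-1}\sum_tz_t$. Since
$\E[Y_{jj}y_{jt}]=T^{-1/2}(m_3+o(1))$, the $z_t$ have bounded moments and
$\E\theta=(m_3+o(1))\sqrt{p_1/T}$. The variance of $\theta$ is $O(1/T)$. For
$i\le p_1$, consider the statistics
\[
 R_i=p_1^{-1/2}\sum_{j>p_1}Y_{ij}Y_{jj}
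 =T^{-1/2}\sum_tz_t\veps_{it}+\theta\eta_i .
\]
Given the last $p_1$ rows of the data, they are i.i.d.\ and centred. Their
conditional moments are $O_P(1)$, and their conditional fifth cumulant is
$c_5(\eta)\theta^5+O_P(T^{-3/2})$. If $\hat m_k$ are their empirical moments,
then
\[
 \hat m_5-10\hat m_2\hat m_3=c_5(\eta)\theta^5+O_P(p^{-1/2}).
\]
Since $|\theta|^5$ is of order $p^{-1/4}$, this function of $X_T(0)$ determines
$c_5(\eta)$ consistently. The total variation distance between the two models
therefore tends to $1$.

\end{document}
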